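\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\blin}{\beta_\textnormal{lin}}
\newcommand{\Vout}{V_\textnormal{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Multi-Sender Index Coding with Symmetric or Random Message Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-sender index coding, each message is held by only some of $S$ senders, who broadcast without hearing one another. We study what this costs, relative to one sender who holds everything, when long messages are placed symmetrically or at random. For arbitrary demands and side information, if $n$ messages are spread evenly over all $d$-subsets of the senders, the optimal rate exceeds the single-sender rate by at most $n(1/d-1/S)$. In the worst case, this is tight within a factor $e$. For uniprior multicast problems with symmetric placement, we find the cost exactly: a leaf strongly connected component whose messages involve $r$ senders and form $c\ge2$ components in the message graph costs $(c-1)/(r-1)$. We prove this for all codes when the receivers exchange messages in disjoint groups that are pairs or satisfy an acyclicity condition. For linear codes we prove it for arbitrary groups, and for arbitrary information-flow graphs under a separation condition. In particular, if each message is stored at $d$ random senders, the optimal rate per group of $g$ receivers tends to $(g-1)gd/(gd-1)$ as the number of groups and then $S$ grow.
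\end{abstract}

\section{Introduction}

We study index coding with $n$ messages $x_1,\dotsc,x_n$ spread over $S$ senders. Message $x_v$ is held by a nonempty set $A_v\subseteq[S]=\{1,\dotsc,S\}$ of senders. We call $(A_v)$ the \emph{placement} and write $d_v=|A_v|$. Receiver $j$ knows a set $\mathcal{K}_j$ of messages and wants a set $\mathcal{W}_j$.

\begin{definition}[Multi-Sender Index Code]
An index code for $t$-bit messages gives each sender $s$ an $\ell_s$-bit codeword, computed from $(x_v:s\in A_v)$. For all message values, each receiver $j$ must recover $\mathcal{W}_j$ from $\mathcal{K}_j$ and the $S$ codewords. The \emph{rate} is $\sum_s\ell_s/t$.
\end{definition}

Let $\beta$ be the infimum of the rates over all $t$ and all codes. Let $\beta_1$ be the corresponding infimum when one sender holds every message. Define $\blin$ like $\beta$, using linear encoders over any finite field and counting field symbols. Long strings of field symbols can be converted to bits with negligible loss, so $\beta_1\le\beta\le\blin$. Our subject is the difference $\beta-\beta_1$.

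The model is due to Ong, Lim, and Ho~\cite{olh,ohl}. They considered the \emph{uniprior multicast} problem, in which there are $n$ receivers and $\mathcal{K}_v=\{x_v\}$. It describes users who exchange messages through several relays, each of which has decoded only some of the messages. Their bounds meet when, for example, no message has two holders. When messages are replicated, the bounds can differ. A six-message example in~\cite{olh} beats their pairwise XOR code, and they ask for a more general code and a more informative representation of the senders.

Later work relates some two-sender unicast problems to single-sender subproblems~\cite{thapa,arunachala}, and gives inner and outer bounds that are evaluated instance by instance~\cite{liongjohnson,liu}. The closest general comparison with the single-sender rate that we know is by Porter and Wootters~\cite{porter}. They show that linear codes lose at most a factor of two when the senders are the receivers themselves.

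We give two kinds of results. The first holds for any receivers: when the messages are spread evenly with $d$ copies each, $\beta-\beta_1\le n/d$, whatever the number of senders and even if the best single-sender code is nonlinear. The second is a closed form for the optimal rate of uniprior multicast problems with symmetric or random placement, under the conditions stated in Sec.~\ref{sec:results}.

For example, a pair of users whose two messages have no common holder needs rate $2$ on its own, against $\beta_1=1$. Many such pairs, placed symmetrically with $d$ copies of each message, need exactly $1+1/(2d-1)$ per pair. The code of~\cite{olh} needs at least $3/2$ per pair for every $d$.

Several of our tools are known. Theorem~\ref{thm:general} uses the coded shuffle of~\cite{ji,cdc} and the translation invariance of index coding, which is exploited in~\cite{alon}. The new step is that the senders never need to receive the shuffled data. Its tightness follows from averaging over sets of senders, in the manner of~\cite{katz}. The entropy converse uses the chain-rule argument for Shearer's lemma~\cite{shearer}. Our linear code reveals some unwanted combinations, as do the virtual demands of~\cite{ye,wan}, and its coefficients come from a theorem on non-commutative rank~\cite{ggow}.

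\section{Graph Representations}

This section concerns uniprior multicast problems. The first two graphs below are from~\cite{olh}. The third retains the identities of the senders, which the message graph loses.

\begin{definition}
The \emph{information-flow} digraph $\mathcal{G}$ on $[n]$ has an arc $(u\to v)$ iff receiver $v$ wants $x_u$. The \emph{message} graph $\mathcal{U}$ on $[n]$ joins distinct $u,v$ iff $A_u\cap A_v\ne\emptyset$. The \emph{placement} graph $\mathcal{P}$ is the bipartite graph that joins vertex $v$ to sender $s$ iff $s\in A_v$.
\end{definition}

\subsection{Terminology}

A \emph{leaf vertex} of $\mathcal{G}$ has no outgoing arc, and $\Vout$ counts the other vertices. A \emph{leaf SCC} is a strongly connected component that has at least two vertices and no arc leaving it. A vertex is \emph{grounded} if it is a leaf vertex or has a directed path to one.

We call a vertex a \emph{feeder} if it is neither grounded nor in a leaf SCC. Every feeder has a directed path to a leaf SCC. An \emph{exchange graph} is a digraph without feeders. The main example is a disjoint union of strongly connected groups, as in multi-way relaying.

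Let $L_1,\dotsc,L_N$ be the leaf SCCs, and put
\[
g_i=|L_i|,\qquad R_i=\bigcup_{v\in L_i}A_v,\qquad r_i=|R_i|.
\]
Let $\mathcal{P}_i$ be the subgraph of $\mathcal{P}$ induced by $L_i$ and $R_i$, and let $c_i$ be its number of components. This is also the number of components that $L_i$ induces in $\mathcal{U}$. Thus $L_i$ is \emph{message connected} in the sense of~\cite{olh} iff $c_i=1$. The components of $\mathcal{P}_i$ define a partition $\pi_i$ of $R_i$ into $c_i$ parts. The \emph{penalty} of $L_i$ is
\begin{equation}
\lambda_i=\frac{c_i-1}{r_i-1}\in[0,1],
\end{equation}
taken to be $0$ when $c_i=1$.

We call $L_i$ \emph{simple} if $c_i=1$ or $\mathcal{P}_i$ is a forest. This always holds when $g_i=2$. It also holds when no sender has two messages of $L_i$.

We call the problem \emph{separated} if each feeder $v$ can be assigned to a leaf SCC $L_i$ reachable from $v$ so that
\begin{enumerate}
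\item $x_v$ shares no sender with any message of $L_i$, or with the message of any other feeder assigned to $L_i$, and
\item $d_v\lambda_i\le1$.
\end{enumerate}
Every problem on an exchange graph is separated. If all $d_v$ equal $d$, the second condition is automatic, since $r_i\ge c_id$.

Nobody wants the message of a leaf vertex, so we fix these messages to zero. We use the following known facts.

\begin{lemma}[\cite{ongho,olh,ohl}]\label{lem:known}
In any index code, receiver $v$ can decode $x_u$ whenever $\mathcal{G}$ has a directed path from $u$ to $v$. The messages of the grounded vertices are functions of the codewords. Moreover, $\beta_1=\Vout-N$.
\end{lemma}

\section{Results}\label{sec:results}

\subsection{A Bound for Arbitrary Receivers}

A placement is \emph{balanced} if the number of messages with $A_v=A$ depends only on $|A|$.

\begin{theorem}[General bound]\label{thm:general}
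Let the placement be balanced.
\begin{enumerate}
\item[(a)] For arbitrary demands and side information,
\begin{equation}
\beta\le\beta_1+\sum_{v=1}^n\Big(\frac1{d_v}-\frac1S\Big).\label{eq:general}
\end{equation}
\item[(b)] If all $d_v$ equal $d<S$, then for some choice of receivers,
\[
\beta\ge\beta_1+\Big(1-\frac1d\Big)^{d-1}n\Big(\frac1d-\frac1S\Big).
\]
\end{enumerate}
\end{theorem}

The factor $(1-1/d)^{d-1}$, read as $1$ for $d=1$, exceeds $1/e$. So the worst-case cost of distributing the messages is determined within a factor $e$ for all $d$ and $S$. The proof is in Sec.~\ref{sec:general}.

\subsection{A Lower Bound for Uniprior Multicast Problems}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider a uniprior multicast problem with any placement.
\begin{enumerate}
\item[(a)] If $\mathcal{G}$ is an exchange graph and all its leaf SCCs are simple, then $\beta\ge\Vout-N+\sum_i\lambda_i$.
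\item[(b)] If the problem is separated, then $\blin\ge\Vout-N+\sum_i\lambda_i$.
\end{enumerate}
\end{theorem}

The algorithm of~\cite{olh} charges each leaf SCC either nothing or a whole extra transmission. Theorem~\ref{thm:lower}, proved in Sec.~\ref{sec:lower}, charges it a fraction that depends on how many senders can share the work.

\subsection{Achievability}

For $R\subseteq[S]$ with $|R|\ge2$, let $V_R\subset\C^R$ be the space of vectors whose coordinates sum to zero. If $R_i=R$, let $J_i\subseteq V_R$ consist of the vectors that are constant on each part of $\pi_i$. Its dimension is $c_i-1$. Define
\begin{equation}
\rho_R=\max_{Y}\frac{\sum_{i:R_i=R}\dim(J_i\cap Y)}{\dim Y},\label{eq:rho}
\end{equation}
where $Y$ ranges over the nonzero subspaces of $V_R$.

\begin{theorem}[Achievability]\label{thm:upper}
Every uniprior multicast problem, with any placement, satisfies
\[
\blin\le\Vout-N+\sum_{R:|R|\ge2}\rho_R.
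\]
\end{theorem}

The proof is in Sec.~\ref{sec:upper}. To compare the two bounds, let $\Pi_i$ and $\Pi_Y$ be the orthogonal projections of $\C^R$ onto $J_i$ and $Y$. Since $\dim(J_i\cap Y)\le\operatorname{tr}(\Pi_i\Pi_Y)$, we have
\begin{equation}
\rho_R\le\|\Sigma_R\|,\qquad\Sigma_R=\sum_{i:R_i=R}\Pi_i,\label{eq:norm}
\end{equation}
where $\|\cdot\|$ is the operator norm. A matrix that commutes with all permutations of $R$ is a combination of the identity and the all-ones matrix, and so acts as a scalar on $V_R$. If $\Sigma_R$ is such a matrix, taking its trace gives
\begin{equation}
\|\Sigma_R\|=\frac{\sum_{i:R_i=R}(c_i-1)}{|R|-1}=\sum_{i:R_i=R}\lambda_i.\label{eq:trace}
\end{equation}

\subsection{Special Cases}

Call the placement \emph{symmetric} for $\mathcal{G}$ if the multiset $\{\pi_1,\dotsc,\pi_N\}$ is unchanged by every permutation of the senders.

\begin{corollary}[Optimal rate]\label{cor:symmetric}
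If the problem is separated and the placement is symmetric, then
\begin{equation}
\blin=\Vout-N+\sum_{i:c_i\ge2}\frac{c_i-1}{r_i-1}.\label{eq:exact}
\end{equation}
If, in addition, $\mathcal{G}$ is an exchange graph with simple leaf SCCs, then $\beta=\blin$.
\end{corollary}

\begin{IEEEproof}
By symmetry, \eqref{eq:trace} holds for every $R$. Combine it with \eqref{eq:norm} and Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{IEEEproof}

In a \emph{random placement}, the nonempty sets $A_v$ are independent, and the law of each is invariant under permutations of the senders. One example is that each relay decodes each message independently with the same probability, conditioned on some relay doing so. Another is the \emph{$d$-random} placement, in which each $A_v$ is a uniform $d$-subset. The receivers are fixed first, and the code is chosen once the placement is known. We write $O_S(\cdot)$ when the constant may depend on $S$.

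\begin{corollary}[Random placement]\label{cor:random}
For a random placement, the following hold.
\begin{enumerate}
\item[(a)] For arbitrary receivers,
\[
\E\beta\le\beta_1+\sum_v\E\Big[\frac1{d_v}-\frac1S\Big]+O_S(\sqrt n).
\]
\item[(b)] For every information-flow graph,
\[
\E\blin\le\Vout-N+\sum_i\E\lambda_i+O_S(\sqrt N).
\]
For exchange graphs, this holds with equality. For exchange graphs with all $g_i=2$, the equality also holds for $\E\beta$.
\item[(c)] Let $\mathcal{G}$ consist of $M$ disjoint copies of a digraph $\mathcal{G}_0$, and let the placement be $d$-random. Then
\begin{multline*}
\frac{\E\blin}{M}=\beta_1(\mathcal{G}_0)+\sum_{i}\frac{g_i-1}{g_id-1}\\
+O(1/S)+O_S(M^{-1/2}).
\end{multline*}
Here the sum is over the leaf SCCs of $\mathcal{G}_0$, and the constants may depend on $\mathcal{G}_0$ and $d$. If $\mathcal{G}_0$ is an exchange graph, the same formula holds for $\E\beta/M$.
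\end{enumerate}
For every $a>0$, each of $\beta$ and $\blin$ is within $a\sqrt n$ of its mean with probability at least $1-2e^{-2a^2}$.
\end{corollary}

The proof is in Appendix~A. For $N$ exchanging pairs with $d$-random placement and any fixed $S\ge d$, part (b) gives
\[
\lim_{N\to\infty}\frac{\E\beta}{N}=1+\frac1{2d-1}\cdot\frac{\binom{S-d}{d}}{\binom Sd}.
\]
For groups of size $g$, part (c) gives the limiting rate $(g-1)gd/(gd-1)$ per group. With two copies of each message, the cost is therefore less than half a transmission per group. Yet in this limit no sender holds two messages of a typical group.

\subsection{An Example}

Let the exchanging pairs be $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$. Four senders each hold three messages and send their sum over $\F_3$:
\begin{align*}
b_1&=x_1+x_3+x_5,& b_2&=x_1+x_4+x_6,\\
b_3&=x_2+x_3+x_6,& b_4&=x_2+x_4+x_5.
\end{align*}
Then $b_1+b_2-b_3-b_4=2(x_1-x_2)$, and the other two differences are obtained in the same way. The partitions $\pi_i$ are the three pairings of the senders, so the placement is symmetric. Each penalty is $1/3$, and \eqref{eq:exact} confirms that $\beta=4$. One unwanted combination has been revealed, and three pairs share its cost.

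The closing example of~\cite{olh} is not symmetric. There, too, $\lambda_i=1/3$ for all three pairs, and the three lines $J_i$ are independent, so $\rho_{[4]}=1$. Our bounds again meet at $4$.

\section{Proof of Theorem~\ref{thm:general} (General Bound)}\label{sec:general}

\subsection{Shuffling without Listening}

Take any single-sender code for $t$-bit messages, with encoder $f$ and length $\ell$. By repeating it, we may assume that $S!$ divides $t$. We construct a multi-sender code for messages of $St$ bits. Cut $x_v$ into $t$-bit slices $x_{v,1},\dotsc,x_{v,S}$. Sender $j$ will be responsible for slice $j$ of every message.

Let $m_d$ be the number of messages whose holder set is a given $d$-set. Fix $T\subseteq[S]$ with $|T|=d+1\ge2$. For $j\in T$, concatenate the slices $x_{v,j}$ of the $m_d$ messages with $A_v=T\setminus\{j\}$. Cut this string into $d$ equal pieces $y_{T,j,s}$, indexed by $s\in T\setminus\{j\}$. Every sender in $T\setminus\{j\}$ knows all these pieces. Each $s\in T$ broadcasts
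\[
u_{T,s}=\bigoplus_{j\in T\setminus\{s\}}y_{T,j,s}.
\]
Sender $j$ does not hear $u_{T,s}$, so it cannot recover $y_{T,j,s}$. From its own messages, however, it can compute
\[
y_{T,j,s}\oplus u_{T,s}=\bigoplus_{j'\in T\setminus\{s,j\}}y_{T,j',s}.
\]

We do this for all $T$ and reassemble the pieces. For every $v$, sender $j$ then knows a string
\[
w_{v,j}=x_{v,j}\oplus\mu_{v,j},
\]
where the mask $\mu_{v,j}$ consists of broadcast bits if $j\notin A_v$, and is zero if $j\in A_v$. Sender $j$ also broadcasts $f(w_{1,j},\dotsc,w_{n,j})$.

Every receiver knows all the masks. It can thus compute $w_{v,j}$ for each message $x_v$ that it knows. The single-sender code is correct on every input, so its decoder returns $w_{v,j}$ for each wanted $x_v$. Removing the masks gives the wanted messages.

The strings $u_{T,s}$ have total length
\[
\sum_{d=1}^{S-1}\binom S{d+1}(d+1)\frac{m_dt}{d}=t\sum_v\frac{S-d_v}{d_v}.
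\]
The other transmissions have total length $S\ell$. Dividing by $St$ and letting $\ell/t$ approach $\beta_1$ proves (a).

\subsection{The Worst Case}

Choose a uniform $d$-subset of $[S-1]$. Independently, mark each element of $[S-1]$ with probability $1/d$. The subset contains exactly one marked element with probability $(1-1/d)^{d-1}$. Given that $h$ elements are marked, this probability is
\[
p_h=h\binom{S-1-h}{d-1}\Big/\binom{S-1}{d}.
\]
Hence $p_h\ge(1-1/d)^{d-1}$ for some $h$, and necessarily $1\le h\le S-d$. Put $\tau=S-h$ and $k=n\binom\tau d/\binom Sd$. Since the placement is balanced, every $\tau$-set $T$ of senders contains $A_v$ for exactly $k$ messages.

For each set of $k$ messages, introduce a receiver who wants them and knows all the others. The $k$ parity checks of a Reed--Solomon code serve all these receivers, so $\beta_1\le k$.

Now consider the receiver who wants the messages with $A_v\subseteq T$. It can compute the codewords of the senders outside $T$ by itself, so $\sum_{s\in T}\ell_s\ge kt$. Averaging over $T$ gives $\beta\ge kS/\tau$. Therefore
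\[
\beta-\beta_1\ge\frac{kh}{\tau}=\frac{nh\binom{\tau-1}{d-1}}{d\binom Sd}=p_h\,n\,\frac{S-d}{dS},
\]
which proves (b). $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{sec:lower}

\subsection{Arbitrary Codes}

Let the messages of the non-leaf vertices be independent and uniform, and measure entropy in units of $t$ bits. Let $C=(C_1,\dotsc,C_S)$ be the codewords, so that the rate is at least $H(C)$.

Number the leaf SCCs with the message-connected ones first, followed by the others in non-increasing order of $r_i$. Let $X_i$ be the tuple of messages of $L_i$. Let $Z_i$ consist of the grounded messages and $X_1,\dotsc,X_{i-1}$. Define
\[
z_i=1-H(X_i\mid C,Z_i).
\]
By Lemma~\ref{lem:known}, $C$ and any one message of $L_i$ determine $X_i$, so $z_i\ge0$. Also, $C$ determines the grounded messages. As there are no feeders, the chain rule gives
\begin{equation}
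H(C)=\Vout-N+\sum_iz_i.\label{eq:HC}
\end{equation}

Fix $m$ with $c_m\ge2$. Let $Y_s$ be the tuple of messages of $L_m\cup\dotsb\cup L_N$ that sender $s$ holds. Given $C$, the tuple $Y_s$ determines $X_i$ for every $i\ge m$ with $s\in R_i$. By the chain rule, and because conditioning cannot increase entropy,
\begin{equation}
H(Y_s\mid C,Z_m)\ge\sum_{i\ge m:\,s\in R_i}(1-z_i).\label{eq:shearer}
\end{equation}

Let $e_i=\sum_{v\in L_i}d_v$ be the number of edges of $\mathcal{P}_i$, so that $\sum_sH(Y_s\mid Z_m)=\sum_{i\ge m}e_i$. Since $C_s$ is a function of $(Y_s,Z_m)$,
\begin{align*}
\sum_{i\ge m}(g_i-1+z_i)&=H(C\mid Z_m)\le\sum_sH(C_s\mid Z_m)\\
&\le\sum_sI(Y_s;C\mid Z_m)\\
&\le\sum_{i\ge m}\big(e_i-r_i(1-z_i)\big),
\end{align*}
where the last step uses \eqref{eq:shearer}. For $i\ge m$ the graph $\mathcal{P}_i$ is a forest, so $g_i+r_i-e_i=c_i$. Rearranging, we obtain
\begin{equation}
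\sum_{i\ge m}(r_i-1)z_i\ge\sum_{i\ge m}(c_i-1).\label{eq:tail}
\end{equation}

Put $a_m=1/(r_m-1)$ if $c_m\ge2$, and $a_m=0$ if $m=0$ or $c_m=1$. Our numbering makes $a_m$ non-decreasing. Multiply \eqref{eq:tail} by $a_m-a_{m-1}$ and sum over all $m$ with $c_m\ge2$. The terms of index $i$ receive total weight $a_i$, so
\[
\sum_{i:c_i\ge2}z_i\ge\sum_i\lambda_i.
\]
Together with \eqref{eq:HC}, this proves (a).

\subsection{Linear Codes}

Let the messages lie in $\F^t$. Let $F_v$ be the space of linear forms in $x_v$, with $F_v=0$ for a leaf vertex. Put $F=\bigoplus_vF_v$ and $F^s=\bigoplus_{v:s\in A_v}F_v$. The transmitted forms span a subspace $W\subseteq F$ with
\begin{equation}
W=\sum_s(W\cap F^s).\label{eq:local}
\end{equation}
Let $Q=F/W$, and let $Q_v$ and $Q^s$ be the images of $F_v$ and $F^s$ in $Q$. Receiver $v$ can decode $x_u$ iff $F_u\subseteq W+F_v$. Thus
\begin{equation}
Q_u\subseteq Q_v\quad\text{for every arc }(u\to v).\label{eq:decode}
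\end{equation}
It follows that $Q_v=0$ for grounded $v$, that all $v\in L_i$ have the same image $U_i$, and that $Q=\sum_iU_i$. Write $u_i=\dim U_i\le t$. The rate is at least $\Vout-(\dim Q)/t$, so we must prove that $\dim Q\le t\sum_i(1-\lambda_i)$.

Adding any $F_v$ or $F^s$ to $W$ preserves \eqref{eq:local} and \eqref{eq:decode}. We first add $F_v$ for all $v$ in message-connected leaf SCCs. This lowers $\dim Q$ by at most $t$ for each such SCC. Call $W$ \emph{admissible} if it satisfies \eqref{eq:local} and \eqref{eq:decode} and has $u_i=0$ whenever $c_i=1$. It now suffices to show that every admissible $W$ satisfies
\begin{equation}
\dim Q\le\sum_i(1-\lambda_i)u_i.\label{eq:goal}
\end{equation}

\subsubsection{An extremal code}
Suppose that \eqref{eq:goal} fails. As in a Harder--Narasimhan slope argument, choose an admissible $W$ with $Q\ne0$ that maximizes the number $\epsilon$ defined by
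\begin{equation}
\dim Q=\sum_i(1-\lambda_i+\epsilon)u_i.\label{eq:eps}
\end{equation}
Then $\epsilon>0$. The space $W+F^s$ is admissible, and its quotient is $Q/Q^s$. By maximality, or trivially if this quotient is zero,
\[
\dim(Q/Q^s)\le\sum_i(1-\lambda_i+\epsilon)\big(u_i-\dim(U_i\cap Q^s)\big).
\]
Subtracting this from \eqref{eq:eps} gives
\begin{equation}
\dim Q^s\ge\sum_i(1-\lambda_i+\epsilon)\dim(U_i\cap Q^s).\label{eq:stable}
\end{equation}

\subsubsection{Counting local relations}
A \emph{block} of $L_i$ is either the set of vertices of $L_i$ in one component of $\mathcal{P}_i$, or a single feeder assigned to $L_i$. For such a block $b$, write $i(b)=i$. Its vertices have a common image $Q_b\subseteq U_i$, of dimension $q_b$. Write $b\sim s$ if sender $s$ holds a message of $b$, and let $d_b$ be the number of such senders.

We have $Q^s=\sum_{b\sim s}Q_b$. Since the problem is separated, each sender meets at most one block of each $L_i$. So \eqref{eq:stable} implies
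\begin{equation}
\dim Q^s\ge\sum_{b\sim s}(1-\lambda_{i(b)}+\epsilon)q_b.\label{eq:sender}
\end{equation}

The quotient map $F\to Q$ factors into the natural surjection $F\to\bigoplus_bQ_b$ and the summation map $\bigoplus_bQ_b\to Q$. The kernel of the summation map is the image of $W$. By \eqref{eq:local}, this kernel is spanned by its intersections with the spaces $\bigoplus_{b\sim s}Q_b$. Counting dimensions and using \eqref{eq:sender}, we get
\begin{align*}
\sum_bq_b-\dim Q&\le\sum_s\Big(\sum_{b\sim s}q_b-\dim Q^s\Big)\\
&\le\sum_bd_b(\lambda_{i(b)}-\epsilon)q_b.
\end{align*}
Equivalently,
\[
\dim Q\ge\sum_b(1-d_b\lambda_{i(b)}+d_b\epsilon)q_b.
\]

The terms of the feeders are nonnegative, by the second condition of separation. The other $c_i$ blocks of $L_i$ all have $q_b=u_i$, and their $d_b$ sum to $r_i$. Since $c_i-r_i\lambda_i=1-\lambda_i$, we conclude that
\[
\dim Q\ge\sum_i(1-\lambda_i+r_i\epsilon)u_i.
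\]
Some $u_i$ is positive, and every such $i$ has $r_i\ge c_i\ge2$. This contradicts \eqref{eq:eps} and proves (b). $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:upper} (Achievability)}\label{sec:upper}

For a linear space $\mathcal{B}$ of maps and a subspace $Z$ of their domain, let $\mathcal{B}Z$ be the span of $\{Bz:B\in\mathcal{B},z\in Z\}$. We use the following result, which goes back to Amitsur and Cohn; see \cite[Thm.~1.4, items 3 and 5]{ggow}.

\begin{lemma}\label{lem:ncrank}
Let $\mathcal{B}$ be a linear space of complex square matrices with $\dim\mathcal{B}Z\ge\dim Z$ for every subspace $Z$. Then $\mathcal{B}\otimes\C^{k\times k}$ contains a nonsingular matrix for some $k\ge1$.
\end{lemma}

\subsection{Choosing the Coefficients}

Fix $R$ such that $I_R=\{i:R_i=R,\ c_i\ge2\}$ is nonempty. For $i\in I_R$ and $s\in R$, let $a(i,s)\in[c_i]$ be the index of the part of $\pi_i$ that contains $s$.

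\begin{lemma}\label{lem:coefficients}
There are positive integers $D,t$ with $D/t=\rho_R$, and integer $D\times t$ matrices $\Lambda_i$, $i\in I_R$, with the following property for all large primes $p$. For any vectors $\xi_{i,a}\in\F_p^t$, the sums
\begin{equation}
b_s=\sum_{i\in I_R}\Lambda_i\,\xi_{i,a(i,s)},\qquad s\in R,\label{eq:bs}
\end{equation}
determine all the differences $\xi_{i,a}-\xi_{i,1}$.
\end{lemma}

\begin{IEEEproof}
Write the rational number $\rho_R$ as $D_0/t_0$. Put
\[
X=\bigoplus_{i\in I_R}J_i\otimes\C^{t_0},\qquad X'=V_R\otimes\C^{D_0}.
\]
Let $\mathcal{B}$ consist of the maps $X\to X'$ of the form $(\delta_i)\mapsto\sum_i(\iota_i\otimes\Lambda_i)\delta_i$, where $\iota_i$ is the inclusion of $J_i$ in $V_R$ and $\Lambda_i\in\C^{D_0\times t_0}$.

A vector of $X$ has $t_0$ components in each $J_i$. Given a subspace $Z\subseteq X$, let $Y\subseteq V_R$ be the span of all components of its vectors. A map in $\mathcal{B}$ can move any one component to any of the $D_0$ output positions and annihilate the rest. Hence $\mathcal{B}Z=Y\otimes\C^{D_0}$. By \eqref{eq:rho},
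\[
\dim Z\le t_0\sum_{i\in I_R}\dim(J_i\cap Y)\le D_0\dim Y=\dim\mathcal{B}Z.
\]
In particular, $\dim X\le\dim X'$.

Add a direct summand to $X$ to make the two dimensions equal, and enlarge $\mathcal{B}$ by allowing arbitrary maps on that summand. The images of any subspace not contained in $X$ now span $X'$, so Lemma~\ref{lem:ncrank} applies. Restrict the nonsingular map that it gives to $X\otimes\C^k$. With $D=kD_0$ and $t=kt_0$, we obtain complex $D\times t$ matrices $\Lambda_i$ for which $(\delta_i)\mapsto\sum_i(\iota_i\otimes\Lambda_i)\delta_i$ is injective.

Suppose that complex vectors $\xi_{i,a}$ make all the sums \eqref{eq:bs} equal. Let $\delta_i\in J_i\otimes\C^t$ be the function $s\mapsto\xi_{i,a(i,s)}$ minus its mean over $R$. Then $\sum_i(\iota_i\otimes\Lambda_i)\delta_i=0$, so every $\delta_i$ is zero. Thus, for a fixed $s_0\in R$, the linear map
\[
(\xi_{i,a}-\xi_{i,1})_{i,\,a\ge2}\longmapsto(b_s-b_{s_0})_{s\in R}
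\]
is injective. One of its maximal minors is therefore a nonzero integer polynomial in the entries of the $\Lambda_i$. Choose integer entries at which it does not vanish, and take any prime $p$ that does not divide its value.
\end{IEEEproof}

\subsection{The Coding Scheme}

By repeating the matrices along a block diagonal, we may use the same $t$ for all $R$. We also take one large prime $p$, and let the messages lie in $\F_p^t$. The transmissions are as follows.
\begin{enumerate}
\item Each wanted message outside the leaf SCCs is sent uncoded.
\item In each component that a leaf SCC induces in $\mathcal{U}$, choose a spanning tree. For each tree edge $(u,v)$, a common holder sends $x_u-x_v$.
\item For each $R$ with $I_R\ne\emptyset$, each sender $s\in R$ sends $\sum_{i\in I_R}\Lambda_ix_{v(i,s)}$, where $x_{v(i,s)}$ is a fixed message of $L_i$ that $s$ holds.
\end{enumerate}

Let $\xi_{i,a}$ be one message in the $a$th component of $L_i$. Step 2 gives every receiver the differences $x_{v(i,s)}-\xi_{i,a(i,s)}$, so step 3 gives it the sums \eqref{eq:bs}. By Lemma~\ref{lem:coefficients}, it learns the difference of any two messages in the same leaf SCC. A message of $L_i$ is wanted only by receivers in $L_i$, and each of them knows one message of $L_i$. All other wanted messages are sent in step 1. So every demand is met.

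Finally, we keep only a maximal linearly independent subset of the transmitted symbols, which does not affect decoding. All these symbols lie in the span of the uncoded messages, the differences within the leaf SCCs, and the $t\rho_R$ coordinates of one sum $b_{s_0}$ for each $R$. This span has dimension at most $t(\Vout-N+\sum_R\rho_R)$. $\hfill\blacksquare$

\section{Discussions and Future Work}

When messages are spread evenly, the cost of having many senders is controlled by the number of copies of each message. It is not necessary for messages that are to be combined to reach the same sender. Three questions remain.

First, we have proved \eqref{eq:exact} only for linear codes when there are feeders or leaf SCCs that are not simple. We do not know whether nonlinear codes can do better in those cases.

Second, Theorem~\ref{thm:general} leaves a factor of at most $e$ in the worst-case cost. Its bound is also additive, and improves on sending all messages uncoded only when the single-sender saving $n-\beta_1$ exceeds the sum in \eqref{eq:general}.

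Third, our codes need long messages, and the results for random placement need $n$ to be large compared with $S$. They do not determine the optimal codelength for one-bit messages, or the rate when $n$ and $S$ are comparable.

\section*{Appendix A}

We prove Corollary~\ref{cor:random}. Deleting a message from a problem cannot increase $\beta$, $\blin$, or $\beta_1$, since we can fix it to zero in any code. The deletion lowers each rate by at most one, since the message can be sent uncoded. Changing one set $A_v$ therefore changes $\beta$ and $\blin$ by at most one. The concentration statement follows from the bounded differences inequality~\cite{mcdiarmid}.

(a) Let $n_A$ count the messages with $A_v=A$. Its mean depends only on $|A|$, and its variance is at most $n$. For each $A$, send $n_A-\min_{|B|=|A|}n_B$ of these messages uncoded and delete them. This number is at most $2\sum_B|n_B-\E n_B|$, so the expected total is $O_S(\sqrt n)$. The remaining placement is balanced, and Theorem~\ref{thm:general} applies to it.

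(b) Fix $R$. The matrix $\Sigma_R$ is a sum of $N$ independent matrices, one for each leaf SCC and equal to zero when $R_i\ne R$. Each has Frobenius norm at most $\sqrt S$. Hence $\E\|\Sigma_R-\E\Sigma_R\|\le\sqrt{SN}$. The mean $\E\Sigma_R$ commutes with all permutations of $R$, so as in \eqref{eq:trace},
\[
\|\E\Sigma_R\|=\sum_i\E\big[\lambda_i\mathbf{1}\{R_i=R\}\big].
\]
Summing over $R$ and using \eqref{eq:norm} and Theorem~\ref{thm:upper} gives the upper bound. In the two cases where equality is claimed, Theorem~\ref{thm:lower} applies to every outcome of the placement.

(c) Call a copy of $\mathcal{G}_0$ \emph{clean} if its sets $A_v$ are pairwise disjoint. If $\mathcal{G}_0$ has $n_0$ vertices, a copy fails to be clean with probability at most $\binom{n_0}{2}d^2/S$. In a clean copy, $\lambda_i=(g_i-1)/(g_id-1)$, and in every copy $0\le\lambda_i\le1$. So (b) gives the upper bound. For the lower bound, delete the copies that are not clean. The remaining problem is separated and has simple leaf SCCs. Theorem~\ref{thm:lower}(b) applies to it, and so does Theorem~\ref{thm:lower}(a) when $\mathcal{G}_0$ is an exchange graph. Taking expectations completes the proof. $\hfill\blacksquare$

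\end{document}
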